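\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Locally Responsive Routing in Acyclic Dynamical Flow Networks:
Short Proofs of Convergence and Weak Resilience}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamical flow networks are considered on acyclic graphs with one origin, one
destination, a constant inflow, and bounded, strictly increasing flow
functions. Como, Savla, Acemoglu, Dahleh, and Frazzoli showed that, under
locally responsive routing, the flow converges to a limit which does not depend
on the initial state. They deduced that, if the inflow and all routing
fractions are positive, the weak resilience equals the min-cut capacity. Both
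theorems are given short proofs here, from one elementary lemma on the lower
limit of a scalar function. The resilience theorem is proved without the
convergence theorem, by propagating a lower bound along a single path. This
also shows that the bound on the stretching coefficient can be dropped from the
definition of weak resilience without affecting that theorem. The convergence
theorem is proved without contraction estimates or comparison principles.
\end{abstract}

\section{Introduction}

In a dynamical flow network, particles travel from an origin to a destination
along links whose outflow depends on their density, and each node divides its
inflow among its outgoing links according to the congestion it observes. A
basic question is how much damage the links can sustain before the destination
is effectively cut off. This amount is called the \emph{weak resilience}.

Como, Savla, Acemoglu, Dahleh, and Frazzoli \cite{PartI} answered the question
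for acyclic networks with a positive constant inflow and bounded, strictly
increasing flow functions. Their main theorem says that every \emph{locally
responsive} policy with positive routing fractions has weak resilience equal to
the min-cut capacity. It rests on a second theorem, on global convergence of
the flow. The purpose of this paper is to prove both, in full, by simpler
means.

The convergence proof in \cite{PartI} takes five lemmas.\footnote{Descriptions
and numbering refer to the arXiv version of \cite{PartI}.} It combines an $l_1$
estimate between trajectories, Barbalat's lemma, the implicit function theorem,
and a comparison principle for time-varying inputs. Two more lemmas then bound
the limit flow of a perturbed network from below. Their constants depend on a
\emph{stretching coefficient} of the perturbation, which for this reason enters
the definition of weak resilience. Later work placed the stability analysis in
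a general theory based on Kamke's theorem and an $l_1$-contraction principle:
see \cite{CLS} and \cite[Theorem 6]{Como}. Resilience with respect to full
transfer is treated in \cite{PartII} and reviewed in \cite{Como,SSD}. We know
of no earlier proof of the weak resilience theorem that avoids the convergence
theorem.

Our approach is to follow a single trajectory and work with the lower limits of
its densities, which always exist. This has three consequences. (i) The
resilience theorem reduces to a scalar estimate on one link, and no stability
theory is needed. (ii) That estimate is uniform in the stretching coefficient,
so the conclusion is stronger than in \cite{PartI}. (iii) Convergence follows
from two opposite inequalities for the lower limits at each node, which handle
time-varying inflows and unbounded densities directly.

The one analytic tool is a form of the fluctuation lemma of Hirsch, Hanisch,
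and Gabriel \cite{HHG}, whose use for bounding lower and upper limits is well
established in population dynamics. We include its proof. From \cite{PartI} we
keep the argument for the upper bound on the resilience, the induction over the
nodes, and the idea of bounding a routing fraction from below by emptying the
competing links. The passage from cuts to a path is the classical bottleneck
argument (see \cite{EF}), and taking the minimum of two equilibria is a
standard device for cooperative systems. No result from these sources is
assumed.

Section \ref{sec:model} recalls the model and the upper bound. Section
\ref{sec:results} states the two theorems, which are proved in Sections
\ref{sec:proof1} and \ref{sec:proof2}. For the resilience theorem alone, it is
enough to read Proposition \ref{prop:upper}, Lemma \ref{lem:fluct}, and Section
\ref{sec:proof2}.

As for notation, $\R_+:=[0,\infty)$, and inequalities and minima of vectors are
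taken entrywise. The unit vector with entry $1$ in position $e$ is
$\mathbf 1_e$. In a directed multigraph $(\mc V,\mc E)$, the sets of links
leaving and entering a node $v$ are $\mc E_v^+$ and $\mc E_v^-$. We write
$\mc R:=\R_+^{\mc E}$ and $\mc R_v:=\R_+^{\mc E_v^+}$, and $\mc S_v$ for the
set of probability vectors on $\mc E_v^+$. The restriction of $\rho\in\mc R$ to
$\mc E_v^+$ is $\rho^v$. Limits in $t$ or $k$ are always taken at $+\infty$.

\section{Dynamical flow networks and weak resilience}\label{sec:model}

The model in this section is that of \cite{PartI}.

\subsection{Dynamical flow networks}

A \emph{flow network} $\mc N$ consists of a finite directed multigraph
$(\mc V,\mc E)$ and, for each link $e$, a \emph{flow function}
$\mu_e:\R_+\to\R_+$.

\begin{assumption}\label{ass:graph}
The multigraph is acyclic. Exactly one node, the origin, has no incoming link,
and exactly one node, the destination, has no outgoing link. These two nodes
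are distinct, and the destination can be reached from every node.
\end{assumption}

\begin{assumption}\label{ass:flow}
Each $\mu_e$ is bounded, strictly increasing, and continuously differentiable
with bounded derivative, and $\mu_e(0)=0$.
\end{assumption}

Number the nodes $0,\dots,n$ so that each link points to a higher number. Then
$0$ is the origin and $n$ the destination. The \emph{capacity} of $e$ is
$f_e^{\max}:=\sup\mu_e>0$. We set $\mu_e(\infty):=f_e^{\max}$, which makes
$\mu_e$ an increasing homeomorphism from $[0,\infty]$ onto $[0,f_e^{\max}]$.
Let $\mc F:=\prod_e[0,f_e^{\max})$.

A \emph{cut} is a set $\mc U\subseteq\mc V$ containing $0$ but not $n$, and
$\mc E_{\mc U}^+$ is the set of links from $\mc U$ to its complement. The
\emph{min-cut capacity} is
\[
C(\mc N):=\min_{\mc U}\sum_{e\in\mc E_{\mc U}^+}f_e^{\max}>0 .
\]

\begin{definition}[Dynamical flow network]
A \emph{routing policy} $\mc G$ is a family of continuously differentiable maps
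$G^v:\mc R\to\mc S_v$, $0\le v<n$. It is \emph{distributed} if each $G^v$
depends only on $\rho^v$, in which case we regard $G^v$ as a map on $\mc R_v$.
Given a constant inflow $\lambda_0\ge0$, the \emph{dynamical flow network} is
\begin{equation}\label{eq:dyn}
\dot\rho_e(t)=\lambda_v(t)\,G_e^v(\rho(t))-f_e(t),
\qquad 0\le v<n,\quad e\in\mc E_v^+,
\end{equation}
where $f_e(t):=\mu_e(\rho_e(t))$, $\lambda_0(t):=\lambda_0$, and
$\lambda_v(t):=\sum_{e\in\mc E_v^-}f_e(t)$ for $0<v\le n$.
\end{definition}

The right-hand side of \eqref{eq:dyn} is bounded and locally Lipschitz, and its
$e$-th entry is nonnegative when $\rho_e=0$. Hence each initial density in
$\mc R$ gives a unique solution, which exists and stays in $\mc R$ for all
$t\ge0$.

\subsection{Perturbations and resilience}

\begin{definition}[Admissible perturbation]
An \emph{admissible perturbation} is a family of flow functions
$\tilde\mu_e\le\mu_e$, $e\in\mc E$, satisfying Assumption \ref{ass:flow}. Its
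\emph{magnitude} and its \emph{stretching coefficient} are, respectively,
\[
\sum_{e\in\mc E}\,\sup_{s\ge0}\bigl(\mu_e(s)-\tilde\mu_e(s)\bigr)
\qquad\text{and}\qquad
\max_{e\in\mc E}
\frac{\tilde\mu_e^{-1}(\tilde f_e^{\max}/2)}{\mu_e^{-1}(f_e^{\max}/2)} ,
\]
where $\tilde f_e^{\max}:=\sup\tilde\mu_e$. The \emph{perturbed network} is
\eqref{eq:dyn} with $\tilde\mu$ in place of $\mu$, and with the same $\mc G$
and $\lambda_0$. Its variables carry a tilde.
\end{definition}

\begin{definition}[Transfer and weak resilience]
Let $f^\circ\in\mc F$ and $\alpha\in(0,1]$. The network is
\emph{$\alpha$-transferring} with respect to $f^\circ$ if the solution starting
from $\mu^{-1}(f^\circ)$ satisfies $\liminf_t\lambda_n(t)\ge\alpha\lambda_0$.
It is \emph{partially transferring} if this holds for some such $\alpha$. The
same terms apply to a perturbed network, with $\tilde\lambda_n$ in place of
$\lambda_n$.

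For $\theta\in[1,\infty]$, let $\gamma_{\alpha,\theta}(f^\circ,\mc G)$ be the
infimum of the magnitudes of those admissible perturbations that have
stretching coefficient at most $\theta$ and give a network which is not
$\alpha$-transferring with respect to $f^\circ$. This quantity is nonincreasing
in $\alpha$ and in $\theta$. The \emph{weak resilience} is
\[
\gamma_0(f^\circ,\mc G):=
\lim_{\theta\to\infty}\,\lim_{\alpha\downarrow0}\,
\gamma_{\alpha,\theta}(f^\circ,\mc G).
\]
\end{definition}

The value $\theta=\infty$, which leaves the stretching coefficient
unrestricted, is included for later use. The upper bound on the resilience
comes from throttling a minimum cut, as in \cite[Proposition 1]{PartI}.

\begin{proposition}\label{prop:upper}
Under Assumptions \ref{ass:graph} and \ref{ass:flow}, let $\lambda_0>0$ and let
$\mc G$ be any routing policy. Then
$\gamma_{\alpha,\theta}(f^\circ,\mc G)\le C(\mc N)$ for all $\alpha\in(0,1]$,
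$\theta\in[1,\infty]$, and $f^\circ\in\mc F$.
\end{proposition}

\begin{IEEEproof}
Take a minimum cut $\mc U$ and $\varepsilon\in(0,1)$ with
$\varepsilon C(\mc N)<\alpha\lambda_0$. Multiply $\mu_e$ by $\varepsilon$ for
each $e\in\mc E_{\mc U}^+$. This perturbation is admissible, with magnitude
$(1-\varepsilon)C(\mc N)$ and stretching coefficient $1$. Let $\mc A$ be the
set of links with tail outside $\mc U$. Each link with head outside $\mc U$
lies in $\mc A$ or in $\mc E_{\mc U}^+$, so
\[
\frac{d}{dt}\sum_{e\in\mc A}\tilde\rho_e
=\sum_{v\notin\mc U}\tilde\lambda_v-\tilde\lambda_n-\sum_{e\in\mc A}\tilde f_e
\le\sum_{e\in\mc E_{\mc U}^+}\tilde f_e-\tilde\lambda_n
\le\varepsilon C(\mc N)-\tilde\lambda_n .
\]
As densities stay nonnegative, every solution has
$\liminf_t\tilde\lambda_n(t)\le\varepsilon C(\mc N)<\alpha\lambda_0$.
\end{IEEEproof}

\section{Main results and discussion}\label{sec:results}

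Both theorems concern the following class of policies.

\begin{definition}[Locally responsive policy]\label{def:lr}
A distributed routing policy is \emph{locally responsive} if the following hold
for each $0\le v<n$.
\begin{itemize}
\item[(a)] $\partial G_e^v/\partial\rho_j\ge0$ on $\mc R_v$ for all distinct
$e,j\in\mc E_v^+$.
\item[(b)] If $r\in[0,\infty]^{\mc E_v^+}$ has both finite and infinite
entries, then $G^v(\rho^v)$ has a limit $G^v(r)\in\mc S_v$ as $\rho^v\to r$,
and $G_e^v(r)=0$ whenever $r_e=\infty$.
\end{itemize}
\end{definition}

In \cite{PartI} the limit in (b) must also be continuously differentiable in
the finite entries of $r$. We shall not need this. The standard example is the
logit policy, in which $G_e^v$ is proportional to $a_e\exp(-b_v\rho_e)$ with
$a_e,b_v>0$. We use (a) only in the following form, obtained by integrating
along a segment: for $x,y\in\mc R_v$,
\begin{equation}\label{eq:mono}
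x\le y\ \text{ and }\ x_e=y_e
\quad\Longrightarrow\quad G_e^v(x)\le G_e^v(y).
\end{equation}

The first result is \cite[Theorem 1]{PartI}.

\begin{theorem}[Globally attractive limit flow]\label{thm:limit}
Under Assumptions \ref{ass:graph} and \ref{ass:flow}, let $\lambda_0\ge0$ and
let $\mc G$ be locally responsive. There is a unique
$f^*\in\prod_e[0,f_e^{\max}]$ such that $f(t)\to f^*$ for every initial density
in $\mc R$. If $f_e^*=f_e^{\max}$ for one link $e$ leaving a node, then the
same is true for all links leaving that node.
\end{theorem}

\begin{IEEEproof}
This is the subject of Section \ref{sec:proof1}.
\end{IEEEproof}

The second is \cite[Theorem 2]{PartI}, with an added uniformity statement.

\begin{theorem}[Weak resilience]\label{thm:res}
Under Assumptions \ref{ass:graph} and \ref{ass:flow}, let $\lambda_0>0$ and let
$\mc G$ be locally responsive, with $G_e^v>0$ on $\mc R_v$ for all $0\le v<n$
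and $e\in\mc E_v^+$. For every $f^\circ\in\mc F$, the network is partially
transferring with respect to $f^\circ$, and
\[
\gamma_0(f^\circ,\mc G)=C(\mc N).
\]
Moreover, $\gamma_{\alpha,\theta}(f^\circ,\mc G)\to C(\mc N)$ as
$\alpha\downarrow0$, uniformly in $\theta\in[1,\infty]$ and $f^\circ\in\mc F$.
\end{theorem}

\begin{IEEEproof}
This is the subject of Section \ref{sec:proof2}.
\end{IEEEproof}

The case $\theta=\infty$ shows that the stretching coefficient plays no role in
this theorem. The reason is that the magnitude of a perturbation controls the
loss of flow at every density, and not only the loss of capacity. We can
therefore test all perturbations at one large density $R$, chosen in advance.
In \cite{PartI} each perturbation is tested at its own half-capacity densities,
and the stretching coefficient serves to keep these bounded.

\section{Proof of Theorem \ref{thm:limit}}\label{sec:proof1}

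We begin with the fluctuation lemma (cf.\ \cite{HHG}), in a form that allows
unbounded functions.

\begin{lemma}[Fluctuation lemma]\label{lem:fluct}
Let $x:\R_+\to\R$ be continuously differentiable, with
$\ell:=\liminf_t x(t)\in[-\infty,\infty)$. There are times $t_k\to\infty$ such
that $x(t_k)\to\ell$ and $\limsup_k\dot x(t_k)\le0$.
\end{lemma}

\begin{IEEEproof}
Take real numbers $a_k>\ell$ with $a_k\to\ell$. It suffices to find, for each
$k\ge1$, a time $t_k\ge k$ with $x(t_k)\le a_k$ and $\dot x(t_k)\le1/k$. If
there were none, then from time $k$ on we would have $\dot x>1/k$ whenever
$x\le a_k$. So $x$ would exceed $a_k$ at some later time. It could never return
to $a_k$, since $\dot x\le0$ at a first return. This contradicts $\ell<a_k$.
\end{IEEEproof}

The next lemma describes one node with a convergent inflow. Its proof shows
that the lower limits of the outflows add up to at most the limit inflow,
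whereas, unless all densities diverge, each is at least its routed share of
that inflow.

\begin{lemma}[A node with convergent inflow]\label{lem:node}
Under the hypotheses of Theorem \ref{thm:limit}, consider a solution of
\eqref{eq:dyn} and a node $v<n$ such that $\lambda_v(t)\to\lambda$. Put
$\lambda_v^{\max}:=\sum_{e\in\mc E_v^+}f_e^{\max}$.
\begin{itemize}
\item[(i)] If $\lambda\ge\lambda_v^{\max}$, then $\rho_e(t)\to\infty$ for all
$e\in\mc E_v^+$.
\item[(ii)] If $\lambda<\lambda_v^{\max}$, then the system
\begin{equation}\label{eq:equil}
\mu_e(r_e)=\lambda G_e^v(r),\qquad e\in\mc E_v^+,
\end{equation}
has exactly one solution $r\in\mc R_v$, and $\rho^v(t)\to r$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
All link indices range over $\mc E_v^+$, and we write $G$ for $G^v$. Define
\[
r_e:=\liminf_t\rho_e(t)\in[0,\infty],\qquad \zeta(t):=\sum_e\rho_e(t).
\]
Then $\liminf_t f_e(t)=\mu_e(r_e)$ and $\dot\zeta=\lambda_v-\sum_e f_e$.

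\emph{Step 1: the total outflow.} Lemma \ref{lem:fluct}, applied to $-\zeta$,
gives times $s_k\to\infty$ with $\zeta(s_k)\to\limsup_t\zeta(t)$ and
\begin{equation}\label{eq:total}
\sum_e\mu_e(r_e)\le\limsup_k\sum_e f_e(s_k)\le\lambda .
\end{equation}
If every $r_e$ is infinite, then all the densities diverge and \eqref{eq:total}
gives $\lambda\ge\lambda_v^{\max}$. From now on, suppose that some $r_e$ is
finite. Both parts of the lemma will follow once we show that
$\lambda<\lambda_v^{\max}$ and that the conclusion of (ii) holds.

\emph{Step 2: the individual outflows.} The probability vector $G(r)$ is now
defined, and it is the limit of $G$ at $r$, by continuity or by (b). We claim
that
\begin{equation}\label{eq:share}
\mu_e(r_e)\ge\lambda G_e(r)\qquad\text{for all }e .
\end{equation}
If $r_e=\infty$, the right-hand side is zero. Otherwise, let $t_k$ be the times
given by Lemma \ref{lem:fluct} for $\rho_e$, and define $x^k\in\mc R_v$ by
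\[
x_e^k:=\rho_e(t_k),\qquad x_j^k:=\min\{\rho_j(t_k),r_j\}\quad(j\ne e).
\]
Then $x^k\to r$, and \eqref{eq:mono} gives
$\dot\rho_e(t_k)\ge\lambda_v(t_k)G_e(x^k)-\mu_e(x_e^k)$. Letting $k\to\infty$
proves \eqref{eq:share}.

\emph{Step 3: convergence.} The right-hand sides of \eqref{eq:share} add up to
$\lambda$. Hence all the inequalities in \eqref{eq:total} and \eqref{eq:share}
are equalities. In particular no $r_e$ is infinite, as that would give
$f_e^{\max}=0$. So $r\in\mc R_v$ solves \eqref{eq:equil}, and
$\lambda=\sum_e\mu_e(r_e)<\lambda_v^{\max}$.

Now note that if finitely many sequences or functions $y_e$ satisfy
$\liminf y_e\ge c_e\in\R$ and $\limsup\sum_e y_e\le\sum_e c_e$, then
$y_e\to c_e$ for each $e$. By equality in \eqref{eq:total}, this gives
$f_e(s_k)\to\mu_e(r_e)$, that is, $\rho_e(s_k)\to r_e$. The choice of $s_k$
then yields $\limsup_t\zeta(t)=\sum_e r_e$. The same observation, applied to
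the functions $\rho_e(t)$, gives $\rho^v(t)\to r$.

\emph{Step 4: uniqueness.} Let $q\in\mc R_v$ also solve \eqref{eq:equil}, and
put $m:=\min\{q,r\}$. Each $m_e$ equals $q_e$ or $r_e$, so \eqref{eq:mono}
gives $\mu_e(m_e)\ge\lambda G_e(m)$. Summing,
\[
\sum_e\mu_e(m_e)\ge\lambda=\sum_e\mu_e(q_e)=\sum_e\mu_e(r_e).
\]
Since the $\mu_e$ are strictly increasing, $q=m=r$.
\end{IEEEproof}

To prove Theorem \ref{thm:limit}, treat the nodes in the order
$v=0,\dots,n-1$. The inflow of $v$ is either the constant $\lambda_0$ or a sum
of flows on links leaving earlier nodes. By induction, it converges to a limit
which does not depend on the initial density. By Lemma \ref{lem:node}, so do
the flows on $\mc E_v^+$. Their limits all equal the capacities in case (i),
and are all below the capacities in case (ii). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:res}}\label{sec:proof2}

Assume the hypotheses of Theorem \ref{thm:res}. From the previous section we
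use only Lemma \ref{lem:fluct}. For $R>0$, define
\[
\beta_R:=\min\bigl\{G_e^v(s\mathbf 1_e):\
0\le v<n,\ e\in\mc E_v^+,\ 0\le s\le R\bigr\}.
\]
Positivity and compactness give $\beta_R\in(0,1]$, and \eqref{eq:mono} gives
\begin{equation}\label{eq:beta}
G_e^v(\rho^v)\ge\beta_R\qquad\text{whenever }\rho_e\le R .
\end{equation}

\begin{lemma}[Transfer across one link]\label{lem:link}
For any admissible perturbation and any solution of the perturbed network, put
$\ell_v:=\liminf_t\tilde\lambda_v(t)$. If $e$ is a link from $v$ to $w$ and
$R>0$, then
\[
\ell_w\ge\min\{\tilde\mu_e(R),\,\beta_R\ell_v\}.
\]
\end{lemma}

\begin{IEEEproof}
Let $r:=\liminf_t\tilde\rho_e(t)$. Since $\tilde\lambda_w\ge\tilde f_e$, we
have $\ell_w\ge\tilde\mu_e(r)$, which settles the case $r\ge R$. If $r<R$, let
$t_k$ be the times given by Lemma \ref{lem:fluct} for $\tilde\rho_e$. For large
$k$, \eqref{eq:beta} gives
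\[
\dot{\tilde\rho}_e(t_k)\ge
\beta_R\tilde\lambda_v(t_k)-\tilde\mu_e(\tilde\rho_e(t_k)).
\]
Letting $k\to\infty$ yields $\tilde\mu_e(r)\ge\beta_R\ell_v$.
\end{IEEEproof}

Fix $\delta\in[0,C(\mc N))$. Put $\eta:=(C(\mc N)-\delta)/(2|\mc E|)$, and
choose $R>0$ such that $\mu_e(R)\ge f_e^{\max}-\eta$ for all $e$. Consider any
admissible perturbation of magnitude at most $\delta$, and call a link $e$
\emph{good} if $\tilde\mu_e(R)\ge\eta$. For every cut $\mc U$,
\[
\sum_{e\in\mc E_{\mc U}^+}\tilde\mu_e(R)
\ge\sum_{e\in\mc E_{\mc U}^+}\mu_e(R)-\delta
\ge C(\mc N)-|\mc E|\eta-\delta=|\mc E|\eta ,
\]
so some good link leaves $\mc U$. No good link leaves the set of nodes that can
be reached from $0$ along good links. That set is therefore not a cut, and so
it contains $n$.

Thus a path of at most $n$ good links leads from $0$ to $n$. Applying Lemma
\ref{lem:link} along it, starting from $\ell_0=\lambda_0$, we obtain
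\begin{equation}\label{eq:bound}
\liminf_t\tilde\lambda_n(t)\ge\beta_R^{\,n}\min\{\eta,\lambda_0\}
=:\alpha_\delta\lambda_0 .
\end{equation}
The constant $\alpha_\delta\in(0,1]$ depends neither on the particular
perturbation nor on the initial density.

With $\tilde\mu=\mu$, \eqref{eq:bound} says that the network is partially
transferring. In general, \eqref{eq:bound} and Proposition \ref{prop:upper}
give
\[
\delta\le\gamma_{\alpha,\theta}(f^\circ,\mc G)\le C(\mc N)
\qquad\text{for all }\alpha\in(0,\alpha_\delta],\
\theta\in[1,\infty],\ f^\circ\in\mc F .
\]
Since $\delta<C(\mc N)$ was arbitrary, Theorem \ref{thm:res} follows.
\hfill$\blacksquare$

\section{Conclusion}

The convergence and weak resilience theorems of \cite{PartI} have been derived,
under their original hypotheses and independently of each other, from the
scalar fluctuation lemma. The proofs also separate the roles of those
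hypotheses. Convergence uses acyclicity and both parts of Definition
\ref{def:lr}. The lower bound on the weak resilience uses the policy only
through \eqref{eq:beta}: a link of bounded density always receives at least a
fixed positive share of the inflow at its tail.

\begin{thebibliography}{9}

\bibitem{PartI}
G.~Como, K.~Savla, D.~Acemoglu, M.~A. Dahleh, and E.~Frazzoli, ``Robust
distributed routing in dynamical flow networks -- Part I: Locally responsive
policies and weak resilience,'' arXiv:1102.1107, 2011. Journal version:
\emph{IEEE Trans. Automat. Control}, vol.~58, no.~2, pp.~317--332, 2013.

\bibitem{CLS}
G.~Como, E.~Lovisari, and K.~Savla, ``Throughput optimality and overload
behavior of dynamical flow networks under monotone distributed routing,''
\emph{IEEE Trans. Control Netw. Syst.}, vol.~2, 2015. arXiv:1308.1993.

\bibitem{Como}
G.~Como, ``On resilient control of dynamical flow networks,'' \emph{Annual
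Reviews in Control}, vol.~43, 2017. arXiv:1701.03614.

\bibitem{PartII}
G.~Como, K.~Savla, D.~Acemoglu, M.~A. Dahleh, and E.~Frazzoli, ``Robust
distributed routing in dynamical networks -- Part II: Strong resilience,
equilibrium selection and cascaded failures,'' \emph{IEEE Trans. Automat.
Control}, vol.~58, no.~2, pp.~333--348, 2013.

\bibitem{SSD}
K.~Savla, J.~S. Shamma, and M.~A. Dahleh, ``Network effects on robustness of
dynamic systems,'' arXiv:1909.06506, 2019.

\bibitem{HHG}
W.~M. Hirsch, H.~Hanisch, and J.-P. Gabriel, ``Differential equation models of
some parasitic infections: Methods for the study of asymptotic behavior,''
\emph{Comm. Pure Appl. Math.}, vol.~38, pp.~733--753, 1985.

\bibitem{EF}
J.~Edmonds and D.~R. Fulkerson, ``Bottleneck extrema,'' \emph{J. Combin.
Theory}, vol.~8, pp.~299--306, 1970.

\end{thebibliography}

\end{document}
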